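# Universal Approximation by Prefix-Tuning Is a Sphere Packing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen attention head can approximate any Lipschitz function on the sphere $S^m$ if it is given a long enough prefix. Petrov, Torr and Bibi (2024) gave a bound of $\mathcal O(\epsilon^{-10-14m-4m^2})$ tokens for error $\epsilon$ and asked how far it can be tightened. We determine the optimal length for scalar 1-Lipschitz targets to within a factor $\mathcal O(m\log^3(m/\epsilon))$, simultaneously in dimension and accuracy. It is $A(m,2\epsilon)$, the size of the largest spherical code with minimum angle $2\epsilon$. Their head needs at most $2A(m,2\epsilon)$ tokens, and the lower bound holds for every head, with no restriction on norms or precision. Prefixes that tabulate samples of the target are exponentially longer. The curse of dimensionality has a sharp threshold: $4(m+1)$ tokens achieve error $\pi/4$, while every smaller constant error requires exponentially many. For $r$ outputs and a head followed by an MLP, Jung's constant $\sqrt{r/(2r+2)}$ replaces the ratio $1/2$ between error and angle.

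## 1 Introduction

Prefix-tuning adapts a transformer by optimizing vectors placed before the input while all weights stay frozen (Li & Liang, 2021). Its cost is the number of these vectors. Petrov et al. (2024) showed that one fixed attention head can be steered in this way to any continuous function on $S^m$. Their length bound has an exponent quadratic in $m$. They left open whether a better bound exists or whether prefixes inherently need more parameters than training.

A nearest-neighbor table already brings the exponent down to $m$, but this is only part of an answer. Tokens have hundreds or thousands of coordinates. In a bound of the form $(c/\epsilon)^m$, the constant $c$ then matters as much as the accuracy does. What is the right constant? Can attention do substantially better than a table? At which accuracy does the cost become exponential?

Earlier work, to our knowledge, does not answer these questions. Wang et al. (2023) and Hu et al. (2025) prove universality of prompting with models that grow with the accuracy. Nakada et al. (2025) use prompts to emulate ReLU networks, and Meyer et al. (2025) bound how much a prompt can memorize. The closest later result is by Hsu & Lai (2026), who make a random head perform kernel regression at the minimax statistical rate. Like Petrov et al., they spend one token on each sample of the target. We will see that this is exponentially wasteful as a representation.

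Our contributions are the following:

1. We show that the head of Petrov et al. reaches error $\epsilon$ with two tokens per point of a spherical code of angle $2\epsilon$.
2. We prove a nearly matching lower bound for every pretrained head and arbitrary real prefixes.
3. We deduce a sharp threshold at $\epsilon=\pi/4$, and identify the optimal constant as $\epsilon\to0$ with the density of the best sphere packing.
4. For vector-valued targets, we obtain an exponential saving with the head alone and the optimal code angle when an MLP follows it.

## 2 Background Material

### 2.1 Transformer Architecture

The input is one token $x\in S^m\subset\mathbb R^{m+1}$, with $m\ge3$. Our upper bounds use a single fixed head.

**Definition 1 (Universal Head).** Fix $z\in[0,1]$. A prefix with keys $a_k\in\mathbb R^{m+1}$ and values $v_k\in\mathbb R^D$ defines
$$h(x)=\frac{\sum_{k=1}^N e^{\langle x,a_k\rangle}v_k}{z+\sum_{k=1}^N e^{\langle x,a_k\rangle}}.\tag{1}$$

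This is the head in Lemma 3 of Petrov et al. The input is embedded as $(x,0,0)$ and the $k$-th prefix token as $(0,a_k,v_k)$. The number $z$ is the weight of the input's attention to itself, and $z=0$ gives their split attention head. All our results hold for each $z\in[0,1]$.

Our lower bounds apply to a much larger class.

**Definition 2 (One-Layer Model).** Fix functions $z:S^m\to[0,\infty)$ and $v_0:S^m\to\mathbb R^D$, and a ReLU network $\Phi$ with $U$ hidden units. A prefix $(a_k,b_k,v_k)_{k\le N}$, with $N\geq1$, defines $G(x)=\Phi(x,u(x))$, where
$$u(x)=\frac{z(x)v_0(x)+\sum_k e^{\langle x,a_k\rangle+b_k}v_k}{z(x)+\sum_k e^{\langle x,a_k\rangle+b_k}}.$$

This includes every single-head layer with an affine embedding, arbitrary pretrained matrices, a residual connection and a ReLU MLP. A head with an affine scalar readout has $D=1$ and $U=0$, whatever its hidden dimension.

### 2.2 Approximation Rates and Spherical Codes

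Write $\angle(x,y)=\arccos\langle x,y\rangle$. All errors are uniform over $S^m$, and $C$ denotes an absolute constant that may change between occurrences.

**Definition 3 (Lipschitz Targets).** The class $\mathcal C_{m,r}$ consists of the maps $f:S^m\to\mathbb R^r$ with $\|f(x)-f(y)\|_2\le\angle(x,y)$ and $\|f(x)\|_2\le\pi$. We write $\mathcal C_m=\mathcal C_{m,1}$. Let $N^*(m,\epsilon)$ be the least $N$ such that (1) approximates every $f\in\mathcal C_m$ to error $\epsilon$ with at most $N$ tokens.

The bound $\pi$ is a normalization, which can be met by subtracting a constant. For Lipschitz constant $L$, replace $\epsilon$ by $\epsilon/L$.

**Definition 4 (Spherical Code).** A $\theta$-code is a subset of $S^m$ whose pairwise angles are at least $\theta$. Its largest possible size is $A(m,\theta)$.

In particular, $A(m,\pi/3)$ is the kissing number of $\mathbb R^{m+1}$. We also need Jung's constant
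$$J_r=\sqrt{\frac{r}{2r+2}},\qquad J_1=\frac12 .$$
Every subset of $\mathbb R^r$ of diameter $t$ lies in a closed ball of radius $J_rt$, which is the circumradius of the regular simplex with edge $t$ (Jung, 1901).

## 3 Optimal Prefix Length for a Single Attention Head

We begin with the construction.

**Theorem 1 (Jackson-Type Bound via Packing).** *Let $0<\theta<\pi/2$. Let $f:S^m\to\mathbb R$ be continuous with $|f(x)-f(y)|\le b+L\angle(x,y)$, where $b\ge0$ and $L>0$. For every $\eta>0$, the head (1) approximates $f$ to error $(b+L\theta)/2+\eta$ with at most $2A(m,\theta)$ tokens. Consequently,*
$$N^*(m,\epsilon)\le2A(m,2\epsilon)\qquad\text{for }0<\epsilon\le\pi/4 .$$
*For $f\in\mathcal C_m$ and $\epsilon\le\pi/8$, error $\epsilon$ is also achieved by at most $8A(m,2\epsilon)$ tokens of norm $\mathcal O(m^3\epsilon^{-2}\log(1/\epsilon))$.*

Optimizing over $b$ and $L$ bounds the best error for any continuous $f$ by $\frac12\bar\omega(f;\theta)$, where $\bar\omega$ is the least concave majorant of its modulus of continuity. This has the form of Korneichuk's sharp Jackson inequality on the circle (Korneichuk, 1991).

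A table on a maximal $\theta$-code guarantees only error $\theta$, so the task is to halve the error without refining the code. We choose the code greedily, always taking an available point at which $f$ is smallest. Every $x$ then has a code point $p$ within angle $\theta$ with $f(p)\le f(x)$. The uncertainty in $f(x)$ becomes one-sided, and its midpoint has error $\theta/2$.

To make attention select a suitable point, we give the key at $p$ a norm proportional to $e^{-f(p)\tan\theta}$. Petrov et al. equalize key norms to stop long keys from dominating nearer ones, and we use exactly this domination. A second token at $p$ supplies a correction that is linear in $\langle x,p\rangle$. Appendix B contains the proof.

No choice of pretrained weights improves much on this.

**Theorem 2 (Lower Bound).** *Let $0<\theta\le\pi/2$. Suppose that a one-layer model approximates every $f\in\mathcal C_{m,r}$ to Euclidean error $J_r\theta$ with at most $N$ tokens. Then*
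$$N\ge\frac{A(m,\theta)}{C\,r\,(m+D)\,\big(U+\log^3(mr/\theta)\big)} .$$

The points of a code can be labeled independently by the vertices of a simplex, and the model must realize every labeling. The difficulty is that the prefix has unlimited norm and precision. We therefore move the code to rational points lying exactly on the sphere and sharing a moderate denominator. There, attention is a rational function of suitable parameters, and its sign patterns can be counted. Appendix C contains the proof.

**Corollary 1.** *For all $m\ge3$ and $0<\epsilon\le\pi/4$,*
$$\boxed{\ \frac{A(m,2\epsilon)}{C\,m\log^3(m/\epsilon)}\ \le\ N^*(m,\epsilon)\ \le\ 2A(m,2\epsilon).\ }$$

*Proof.* Apply Theorem 1, and Theorem 2 with $r=D=1$ and $U=0$. ∎

For comparison, the standard argument from optimal recovery limits every construction that uses one token per sample.

**Proposition 1.** *Suppose that a deterministic rule approximates every $f\in\mathcal C_m$ to error $\epsilon\le\pi/2$ from its values at $n$ points, possibly chosen adaptively. Then $n\ge2(\sin\epsilon)^{-m}$.*

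*Proof.* Let $P$ be the set of points queried when $f=0$. The rule cannot distinguish the two targets $\pm\min_{p\in P}\angle(\cdot,p)$. Hence the caps of radius $\epsilon$ around $P$ cover $S^m$, and Lemma A.1 gives the bound. ∎

**Corollary 2.**

1. *(Threshold.) We have $N^*(m,\pi/4)\le4(m+1)$, whereas sampling needs $2^{m/2+1}$ points. For each fixed $\epsilon<\pi/4$, $N^*(m,\epsilon)$ is exponential in $m$.*
2. *(Kissing number.) For large $m$, we have $2^{0.207m}\le N^*(m,\pi/6)\le2^{0.402m}$, whereas sampling needs $2^{m+1}$ points.*
3. *(Sphere packing.) Let $\Delta_m$ be the largest density of a packing of equal balls in $\mathbb R^m$. For all $\epsilon\le\epsilon_0(m)$,*
$$\frac{\Delta_m\,\epsilon^{-m}}{Cm\log^3(m/\epsilon)}\le N^*(m,\epsilon)\le5(m+1)\,\Delta_m\,\epsilon^{-m}.$$

*Proof.* Let $\sigma(\alpha)$ be the normalized area of a cap of radius $\alpha$. The caps of radius $\theta$ around a maximal $\theta$-code cover the sphere, so $A(m,\theta)\ge2(\sin\theta)^{-m}$ by Lemma A.1. Combine this, Corollary 1 and Lemma A.1 with three known facts:

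- $A(m,\pi/2)=2(m+1)$ (Rankin, 1955);
- $A(m,\pi/3)\le2^{(0.401+o(1))m}$ (Kabatiansky & Levenshtein, 1978);
- $A(m,2\epsilon)\sigma(\epsilon)\to\Delta_m$ as $\epsilon\to0$ (see Borodachov et al., 2007). ∎

Kabatiansky and Levenshtein also proved $\Delta_m\le2^{-(0.599-o(1))m}$, so the exponential saving persists at high accuracy. Better packing bounds, such as that of Zubrilina (2026), immediately give better bounds on the prefix. Conversely, determining the constant $c$ from the introduction is equivalent to determining the exponential rate of sphere packing.

## 4 Approximation of Vector-Valued Functions

Petrov et al. also treat targets with $m+1$ components, each of them Lipschitz. Our greedy code depends on the component, so Theorem 1 does not extend directly. A different construction still saves a factor of $2^{m/2}/\mathrm{poly}(m)$ over sampling.

**Theorem 3.** *Let $0<\epsilon\le\pi/8$, and let $f:S^m\to\mathbb R^r$ have all its components in $\mathcal C_m$. For any $r$, the head (1) approximates all components to error $\epsilon$ with*
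$$N\le C\,m^3\log m\,\big(\sqrt2\sin\epsilon\big)^{-m}.$$

When an MLP follows the head, it can renormalize separate groups of tokens. This restores the packing bound and also settles the case of Euclidean error for fixed $r$.

**Theorem 4.** *In each of the following cases, the head (1) followed by a ReLU network independent of the target achieves the stated bound.*

1. *For $\epsilon\le\pi/4$, every map with $r$ components in $\mathcal C_m$ is approximated to error $\epsilon$ in each component with $N\le8rA(m,2\epsilon)$. Here $D=2r$ and $U=\mathcal O(rm^2/\epsilon)$.*
2. *For $0<\theta\le\pi/2$ and $\epsilon>J_r\theta$, every $f\in\mathcal C_{m,r}$ is approximated to Euclidean error $\epsilon$ with $N\le C'A(m,\theta)$. Here $C'$, $D$ and the network depend only on $r$, $\theta$ and $\epsilon$.*

Both theorems are proved in Appendix D. For fixed $\epsilon$ and $r=m+1$, Theorem 2 applied to one component shows that part 1 is optimal up to $\mathrm{poly}(m)$ among one-layer models of polynomial size. In part 2, the constant $J_r$ is the same as in Theorem 2.

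In particular, for fixed $r$ the threshold lies at $\epsilon=\frac\pi2J_r$. Above it, $\mathcal O(m)$ tokens suffice. Below it, every one-layer model of polynomial size needs exponentially many.

## 5 Discussion and Conclusions

**Comparison with prior work.** Packing lower bounds for Lipschitz classes go back to Kolmogorov & Tikhomirov (1959). The usual upper bounds use a covering at a smaller scale, which leaves a gap exponential in the dimension. Our contribution is to close that gap with an attention head.

Several ingredients have precedents. Gottlieb et al. (2014) compress nearest-neighbor classifiers to a net at the scale of the margin. Our weighted scores are a spherical analogue of the Moreau envelope and of max-plus approximation by quadratics (Fleming & McEneaney, 2000). Turning exponentials into polynomials on discrete inputs is due to Bartlett & Williamson (1996), and Kozachinskiy (2024) used VC dimension against infinite-precision transformers. The factor $\sqrt2$ in Theorem 3 comes from the second-moment argument behind Rankin's (1955) packing bound. Hu et al. (2024) connect spherical codes to attention for a different question, namely how many patterns can be stored and retrieved.

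**Prefix-tuning is nearly as efficient as training.** The packing number also limits deep models and models whose weights are trained.

**Proposition 2.** *Let $(G_w)_{w\in[-1,1]^W}$ be any family with $\|G_w-G_{w'}\|_\infty\le\Lambda\|w-w'\|_\infty$. If it approximates every $f\in\mathcal C_m$ to error $\epsilon\le\pi/4$, then*
$$W\ge\frac{A(m,2\epsilon)}{4\log_2(1+8m^2\Lambda/\epsilon)} .$$

The proof is in Appendix C. Theorem 1 uses $\mathcal O(mA(m,2\epsilon))$ parameters, so training such a model saves at most a factor $\mathcal O(m\log(2+m\Lambda/\epsilon))$. This answers the efficiency question of Petrov et al. for Lipschitz targets and models with moderate $\log\Lambda$.

**Limitations.** Our results concern worst-case error on a single input token. The construction inspects the whole target, so it reduces storage and not the number of samples needed to learn. We have not determined the exact exponential rate for several outputs without an MLP, nor for Euclidean error when $r$ is proportional to $m$.

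## A Background on the Geometry of the Sphere

Throughout the appendices, $\xi=1/(8m^2)$. Let $V_m$ be the volume of the unit ball in $\mathbb R^m$. Then $|S^{m-1}|=mV_m$ and $2V_m\le|S^m|=(m+1)V_{m+1}\le2(m+1)V_m$.

**Lemma A.1 (Caps).** *For $0<\alpha\le\pi/2$, the normalized area of a cap satisfies*
$$\frac{\sin^m\alpha}{2(m+1)}\le\sigma(\alpha)\le\frac{\sin^m\alpha}{2}.$$

*Proof.* The cap has area $\sin^m\alpha\int_{\|y\|\le1}(1-\|y\|^2\sin^2\alpha)^{-1/2}dy$, with $y\in\mathbb R^m$. The integral increases from $V_m$ at $\alpha=0$ to $|S^m|/2$ at $\alpha=\pi/2$. ∎

**Lemma A.2 (Tangent Inequality).** *For $0<\theta<\pi/2$ and $0\le t\le\pi/2$,*
$$t\le\theta+\frac{\cos\theta-\cos t}{\sin\theta}.$$
*If $\theta\le\pi/4$, this holds for all $t\in[0,\pi]$.*

*Proof.* The right side minus the left has derivative $\sin t/\sin\theta-1$. It therefore decreases to $0$ at $t=\theta$, increases until $\pi-\theta$, and then decreases. Its value at $\pi$ is $\theta+\cot(\theta/2)-\pi$. This is decreasing in $\theta\in(0,\pi/2)$ and positive at $\pi/4$. ∎

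**Lemma A.3 (Stability of Code Sizes).** *Let $0<\theta\le\pi/2$.*

1. *$A(m,\theta')=A(m,\theta)$ for some $\theta'<\theta$.*
2. *$A(m,\theta)\le4A(m,(1+\xi)\theta)$.*

*Proof.* If part 1 failed, there would be codes of size $A(m,\theta)+1$ with angles increasing to $\theta$. By compactness, a subsequence would converge to a $\theta$-code of that size.

For part 2, write $x=(y,s)\in\mathbb R^m\times\mathbb R$ and put $t=1/(2m)$. Under the uniform measure, $s$ has density at most $|S^{m-1}|/|S^m|\le m/2$. The cap $\{s\ge t\}$ thus has measure at least $1/4$, so some rotation of an optimal code puts at least a quarter of its points there. Apply the Möbius map
$$\psi(y,s)=\frac{(\sqrt{1-t^2}\,y,\ s-t)}{1-ts}.$$
Expanding gives
$$1-\langle\psi(x),\psi(x')\rangle=\frac{(1-t^2)(1-\langle x,x'\rangle)}{(1-ts)(1-ts')}.$$
Hence $\psi$ preserves $S^m$. On the cap, it multiplies $\sin(\angle(x,x')/2)$ by at least $(1-t^2)^{-1/2}\ge1+\xi$. Since $\arcsin$ is convex on $[0,1]$ and vanishes at $0$, angles also grow by a factor of at least $1+\xi$. ∎

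**Lemma A.4 (Rational Points).** *For $0<\delta<1$, there is a positive integer $q$ with $\log q\le C\log^3(m/\delta)$ such that every point of $S^m$ is within angle $\delta$ of $S^m\cap q^{-1}\mathbb Z^{m+1}$.*

*Proof.* On the circle we use the rotations of Volder (1959). The unit complex number $(2^j+i)^2/(4^j+1)$ has argument $\phi_j=2\arctan2^{-j}$. Here $\phi_0=\pi/2$ and $\phi_{j-1}\le2\phi_j$. By greedy subtraction, every angle in $[0,\pi/2)$ is within $\phi_n\le\delta_0:=2^{1-n}$ of a subset sum of $\phi_1,\dots,\phi_n$. Multiplying also by powers of $i$, we see that every point of $S^1$ is within distance $\delta_0$ of $S^1\cap q_0^{-1}\mathbb Z^2$, where $q_0=\prod_{j=1}^n(4^j+1)$.

We claim that a unit vector with at most $2^l$ coordinates is within Euclidean distance $l\delta_0$ of a unit vector with denominator $q_0^l$. This is trivial for one coordinate. Otherwise, write it as $(cu,sw)$, where $(c,s)\in S^1$ and $u,w$ are unit vectors with at most $2^{l-1}$ coordinates each. Replacing $(c,s)$ by its approximation moves the vector by at most $\delta_0$. Replacing $u$ and $w$ inductively then moves it by at most $(l-1)\delta_0$.

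Take $l=\lceil\log_2(m+1)\rceil$ and the least $n$ with $\frac\pi2l\delta_0\le\delta$. Then $q=q_0^l$ satisfies $\log q=\mathcal O(ln^2)$, as required. ∎

## B A Jackson-Type Bound via Packing

**Lemma B.1 (Ordered Codes).** *For continuous $f:S^m\to\mathbb R$, there is a $\theta$-code $p_1,\dots,p_K$ such that every $x$ has an index $j$ with $\angle(x,p_j)<\theta$ and $f(p_j)\le f(x)$.*

*Proof.* Let $p_j$ minimize $f$ on the compact set $X_j=\{x:\angle(x,p_i)\ge\theta\text{ for all }i<j\}$, and stop when this set is empty. The points form a $\theta$-code, so the process terminates. Given $x$, take the last $j$ with $x\in X_j$. ∎

**Proof of Theorem 1.** By scaling, assume $L=1$. Put $E=(b+\theta)/2$. It suffices to obtain error $E+3\eta$ for every $\eta\in(0,1]$. Take the code of Lemma B.1 and set
$$\kappa=\tan\theta,\qquad\rho(x)=e^{\kappa(\max f-f(x))}\ge1 .$$
Fix $x$, let $j$ be its index from the lemma, and write
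$$c_k=\langle x,p_k\rangle,\qquad s_k=\rho(p_k)c_k,\qquad g_k=f(p_k)+E+\frac{\cos\theta-c_k}{\sin\theta}.$$
We think of $s_k$ as the score of $p_k$ and of $g_k$ as its prediction. The lemma gives $s_j\ge\rho(x)\cos\theta$. Call $k$ *good* if $s_k\ge e^{-\kappa\eta}\rho(x)\cos\theta$. Then $j$ is good, and every index that is not good satisfies
$$s_k\le s_j-\gamma,\qquad\gamma:=(1-e^{-\kappa\eta})\cos\theta.\tag{2}$$

*Step 1: good indices predict well.* Let $k$ be good. Then $c_k>0$, and Lemma A.2 gives
$$f(x)\le f(p_k)+b+\angle(x,p_k)\le g_k+E .$$
Goodness also gives
$$\frac{c_k}{\cos\theta}\ge e^{\kappa(f(p_k)-f(x)-\eta)}\ge1+\kappa\big(f(p_k)-f(x)-\eta\big).$$
Since $\kappa\cos\theta=\sin\theta$, this rearranges to $g_k\le f(x)+E+\eta$. Hence $|g_k-f(x)|\le E+\eta$.

*Step 2: two tokens produce each prediction.* Put $\tau=\sqrt{\eta\sin\theta}\le1$. For a parameter $\lambda>0$, assign to $p_k$ the tokens
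$$a_k^\pm=(\lambda\rho(p_k)\pm\tau)\,p_k,\qquad v_k^\pm=f(p_k)+E+\cot\theta\mp\frac1{\tau\sin\theta}.$$
These do not depend on $x$. Their total weight in (1) is $w_k=2\cosh(\tau c_k)e^{\lambda s_k}$, and their weighted mean value is
$$\tilde g_k=f(p_k)+E+\cot\theta-\frac{\tanh(\tau c_k)}{\tau\sin\theta}.$$
As $|\tanh t-t|\le|t|^3/3$, we have $|\tilde g_k-g_k|\le\eta/3$.

*Step 3: the remaining weight is small.* The output $h(x)$ is the mean of the $\tilde g_k$ and $0$, with weights $w_k$ and $z$. Each of these numbers is within $B=2\|f\|_\infty+E+2/\sin\theta$ of $f(x)$. By (2), $w_k\le2e^{-\lambda\gamma}w_j$ whenever $k$ is not good. Also $z\le e^{-\lambda\gamma}w_j$, because $s_j\ge\cos\theta\ge\gamma$. Therefore
$$|h(x)-f(x)|\le E+\tfrac43\eta+2KBe^{-\lambda\gamma}.$$
Choosing $\lambda=\gamma^{-1}\log(2KB/\eta)$ gives error at most $E+3\eta$ for all $x$, with $2K\le2A(m,\theta)$ tokens.

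*Step 4: the consequences.* For $\epsilon\le\pi/4$, Lemma A.3(1) provides $\theta<2\epsilon$ with $A(m,\theta)=A(m,2\epsilon)$. Taking $b=0$ and $3\eta=\epsilon-\theta/2$ proves $N^*(m,\epsilon)\le2A(m,2\epsilon)$.

For the norm bound, take instead $\theta=2\epsilon/(1+\xi)$ and $\eta=\xi\theta/6$, so that $E+3\eta=\epsilon$. Lemma A.3(2) gives $2K\le8A(m,2\epsilon)$. When $\epsilon\le\pi/8$, we have $\kappa\le1$, $\rho\le e^\pi$ and $\gamma\ge\frac12\eta\sin\theta$. Moreover, $K\le1/\sigma(\theta/2)$, so $\log(2KB/\eta)=\mathcal O(m\log(1/\epsilon))$. The keys thus have norm $\mathcal O(m^3\epsilon^{-2}\log(1/\epsilon))$, and the values are $\mathcal O(m\epsilon^{-2})$. ∎

## C Lower Bounds

We use two published results.

- **Extension** (Lang & Schroeder, 1997). A 1-Lipschitz map from a subset of $(S^m,\angle)$ to Euclidean $\mathbb R^r$ extends to a 1-Lipschitz map on $S^m$.
- **Warren's bound** (Goldberg & Jerrum, 1995). For $s\ge n$, any $s$ real polynomials of degree at most $d\geq1$ in $n$ variables attain at most $(8eds/n)^n$ sign vectors in $\{-,0,+\}^s$.

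**Proof of Theorem 2.** Splitting a token into two of half the weight does not change the output. We may therefore assume that all prefixes have exactly $N$ tokens.

Apply Lemma A.3(2), and then Lemma A.4 with $\delta=\xi\theta/4$. This gives points $x_1,\dots,x_M\in S^m\cap q^{-1}\mathbb Z^{m+1}$ with
$$M\ge\tfrac14A(m,\theta),\qquad\angle(x_i,x_j)\ge\theta_1:=(1+\xi/2)\theta\ \ (i\neq j),\qquad\log q\le C\log^3(m/\theta).$$

*Many sign patterns are necessary.* Let $y_0,\dots,y_r\in\mathbb R^r$ be the vertices of a regular simplex with edge $\theta_1$ and center $0$. Each of the $(r+1)^M$ labelings of the $x_j$ by these vertices is 1-Lipschitz. Extending it and projecting onto the simplex gives a target in $\mathcal C_{m,r}$.

If $\|G(x_j)-y_l\|_2\le J_r\theta$, then $\langle G(x_j),y_l\rangle>0$, because $\|y_l\|_2=J_r\theta_1>J_r\theta$. Since $\sum_ly_l=0$, this inequality holds for at most $r$ labels at each point. One sign pattern of the array $(\langle G(x_j),y_l\rangle)_{j,l}$ therefore serves at most $r^M$ labelings. As the prefix varies, the array must attain at least
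$$(1+1/r)^M\ge2^{M/r}\tag{3}$$
sign patterns.

*Few sign patterns are available.* Introduce the variables $t_{ki}=e^{a_{ki}/q}$ and $w_k=\exp(b_k-\sum_ia_{ki})$. Then
$$e^{\langle x_j,a_k\rangle+b_k}=w_k\prod_{i=1}^{m+1}t_{ki}^{\,q(x_{ji}+1)},$$
and the exponents are integers in $[0,2q]$. For an affine function $\ell:\mathbb R^D\to\mathbb R$, the number $\ell(u(x_j))$ has the same sign as
$$z(x_j)\,\ell(v_0(x_j))+\sum_ke^{\langle x_j,a_k\rangle+b_k}\,\ell(v_k).$$
This is a polynomial of degree at most $d=2q(m+1)+2$ in the $n=N(m+2+D)$ variables $(t,w,v)$.

Fix $j$ and an on/off assignment to the $U$ units of $\Phi$. Under this assignment, the $U$ preactivations and the $r+1$ numbers $\langle G(x_j),y_l\rangle$ are affine in $u(x_j)$. Over all $j$ and all assignments, we obtain $s=M2^U(U+r+1)$ polynomials. Their signs determine the true state of each unit in turn, and then the signs of the array.

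If $s\ge n$, Warren's bound and (3) give $2^{M/r}\le(8eds/n)^n$. Put $Y=M/(rn)$ and $R=8edr\,2^U(U+r+1)$. The inequality reads $Y\le\log_2R+\log_2Y$. Since $\log_2Y\le Y/2$ for $Y\ge4$, and $R\ge4$, it implies $Y\le2\log_2R$. If $s<n$, then $Y<1$ and the same conclusion holds. Thus
$$A(m,\theta)\le4M\le8rn\log_2R\le C\,rN(m+D)\big(U+\log^3(mr/\theta)\big).\qquad∎$$

**Proof of Proposition 2.** By Lemma A.3(2), there is a $2(1+\xi)\epsilon$-code of size $M\ge A(m,2\epsilon)/4$. Each of its $2^M$ labelings by $\pm(1+\xi)\epsilon$ extends to a target in $\mathcal C_m$. Approximants of two different labelings differ by at least $2\xi\epsilon$ at some code point. Their parameters are therefore $2\xi\epsilon/\Lambda$-separated in $[-1,1]^W$, which forces $2^M\le(1+\Lambda/(\xi\epsilon))^W$. ∎

## D Bounds for Vector-Valued Functions

**Lemma D.1.** *Let $0<\theta\le\pi/4$, and define $\alpha'\in(0,\pi/2)$ by $\sin\alpha'=\sqrt2\sin(\theta/2)$. On a closed cap of radius $\alpha'$, every 1-Lipschitz scalar function $g$ is within $\theta/2$ of an affine function.*

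*Proof.* By Hahn–Banach duality, the distance from $g$ to the affine functions is the supremum of $\frac12(\int g\,d\mu-\int g\,d\nu)$ over probability measures $\mu,\nu$ on the cap with a common mean $\bar x$. This mean has norm at least $\cos\alpha'$. For independent $x\sim\mu$ and $y\sim\nu$,
$$\mathbb E\langle x,y\rangle=\|\bar x\|_2^2\ge\cos^2\alpha'=\cos\theta .$$
Lemma A.2 now gives $\mathbb E[g(x)-g(y)]\le\mathbb E\angle(x,y)\le\theta$. ∎

**Proof of Theorem 3.** Define $\theta<2\epsilon$ by $\sin(\theta/2)=(1-1/m)\sin\epsilon$. Take $\alpha'$ from Lemma D.1, and define $\alpha<\alpha'$ by $\sin\alpha=(1-1/m)\sin\alpha'$. For $m\ge3$, the sphere has a covering by caps of any given acute radius with density at most $Cm\log m$ (Böröczky & Wintsche, 2003). By Lemma A.1, it is therefore covered by
$$K\le Cm^2\log m\,(\sqrt2\sin\epsilon)^{-m}$$
caps of radius $\alpha$, with centers $p_k$. On the concentric cap of radius $\alpha'$, choose an affine map $y_k+B_kx$ within $\theta/2$ of $f$ in every component.

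Let $e_1,\dots,e_{m+1}$ be the standard basis. Give cap $k$ the $2(m+1)$ tokens with keys $\lambda p_k\pm\tau e_i$ and values $y_k\pm(m+1)B_ke_i/\tau$. This group has total weight $2e^{\lambda\langle x,p_k\rangle}\sum_i\cosh(\tau x_i)$ and mean value
$$y_k+\frac{(m+1)\sum_i\sinh(\tau x_i)B_ke_i}{\tau\sum_i\cosh(\tau x_i)} .$$
As $\tau\to0$, the mean tends uniformly to $y_k+B_kx$. Fix $\tau$ so that all these differences are at most $(\epsilon-\theta/2)/2$.

For each $x$, the term $z$ and the groups with $\angle(x,p_k)>\alpha'$ together have relative weight at most $(K+1)e^{-\lambda(\cos\alpha-\cos\alpha')}$. The group means are bounded independently of $\lambda$. Hence the error is at most $\epsilon$ for large $\lambda$. ∎

**Lemma D.2 (Merging Heads).** *For $n\ge1$ and $0<\eta\le1$, there is a ReLU network $\Psi:\mathbb R^{2n}\to\mathbb R^n$ with $\mathcal O(n/\eta)$ units and the following property. Let $h_1,\dots,h_n$ be scalar heads of the form (1) with $z=0$ and $|h_i|\le5$. Then there is one head $h$, with the same total number of tokens, such that $|\Psi(h(x))_i-h_i(x)|\le\eta$ for all $x$ and $i$.*

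*Proof.* Keep all keys. Replace each value $v$ of $h_i$ by the vector with $\Gamma\cdot(v,1)$ in the $i$-th pair of coordinates and zeros elsewhere. The $i$-th pair of $h(x)$ is then $(Q_ih_i(x),Q_i)$, where $Q_i$ is $\Gamma$ times the share of attention received by group $i$. This share is positive and continuous on $S^m$, so we can choose $\Gamma$ with all $Q_i\ge1/\eta$ everywhere.

Let $\chi(t)=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$, and apply to each pair the map
$$(P,Q)\mapsto-5+\eta\sum_{j=0}^{\lceil10/\eta\rceil}\chi\big(P-(j\eta-5)Q\big).$$
With $y=(h_i(x)+5)/\eta$, the $j$-th term equals $1$ for $j\le y-1$ and $0$ for $j\ge y$. The sum thus lies between $\lfloor y\rfloor$ and $\lceil y\rceil$. ∎

**Proof of Theorem 4.** For part 1, put $\theta=2\epsilon/(1+\xi)$. By Theorem 1 and Lemma A.3(2), each component is approximated to error $\theta/2$ with at most $8A(m,2\epsilon)$ tokens. Merge these heads by Lemma D.2 with $\eta=\xi\theta/2$.

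For part 2, choose $\eta\in(0,1)$ so small that
$$R:=J_r\,\frac{\theta+4\eta}{1-\eta}\le\epsilon-\eta .$$
Let $u_1,\dots,u_n$ be an $\eta$-net of the unit sphere in $\mathbb R^r$. Apply Theorem 1 to each function $\langle u_i,f\rangle\in\mathcal C_m$ and merge the heads. With at most $2nA(m,\theta)$ tokens, we obtain $g(x)\in[-6,6]^n$ satisfying
$$|g_i(x)-\langle u_i,f(x)\rangle|\le\theta/2+\eta\qquad\text{for all }i.$$

It remains to decode $f(x)$. For $g\in[-6,6]^n$, let
$$K(g)=\{y\in\mathbb R^r:|\langle u_i,y\rangle-g_i|\le\theta/2+2\eta\text{ for all }i\}.$$
This set has diameter at most $(\theta+4\eta)/(1-\eta)$. By Jung's theorem, it lies in a ball of radius $R$ with some center $c(g)$. Put $c(g)=0$ if the set is empty.

Take a finite continuous partition of unity $(\varphi_l)$ on the cube, with each $\varphi_l$ supported within $\ell_\infty$-distance $\eta$ of a point $g^l$. Define $\tilde c(g)=\sum_l\varphi_l(g)c(g^l)$. Whenever $\varphi_l(g(x))>0$, we have $f(x)\in K(g^l)$. By convexity, $\|\tilde c(g(x))-f(x)\|_2\le R$.

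Finally, $\tilde c$ is continuous and depends on neither $f$ nor $m$. Approximating it on the cube to error $\eta$ by a ReLU network and composing with $\Psi$ gives total error at most $R+\eta\le\epsilon$. ∎
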